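# The Long Run of Self-Selected Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users choose items by adding a private preference to a displayed average rating, the averages are biased. We ask whether they settle at all, and where. With two items they converge almost surely, with no assumption on the shape of the preference densities. With three items they can almost surely fail to converge, even for i.i.d. preferences arbitrarily close to Gaussian. Log-concave distribution functions restore convergence for any number of items. In a large catalog, the limiting ratings multiply every quality difference by an explicit constant that depends only on the tail index of the preferences. For Gaussian, exponential, logistic and lognormal preferences, this constant is one half.

## 1 Introduction

A diner choosing a restaurant looks at its average rating and at how much she likes the menu. Afterwards she adds her own rating. A restaurant with a low average attracts only enthusiasts, who lift the average. One with a high average also attracts indifferent diners, who lower it.

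Schmit and Riquelme [14] give a simple model of this loop. They prove that, for Bernoulli preferences, average ratings are inconsistent and cause linear regret. This tells us where the ratings do not go. We ask whether they go anywhere, and how much of the true quality they show in the end.

The restaurant story suggests that the loop corrects itself and must settle. This is true for two items and false for three.

### 1.1 Main results

We consider independent preferences with bounded densities, finite variance and support unbounded above. The first part of the paper concerns convergence.

- With two items, the ratings converge almost surely (Proposition 1).
- With any number of items and log-concave distribution functions, they converge almost surely to a deterministic limit (Proposition 2). This covers the normal, exponential and Pareto preferences simulated in [14].
- There are three items with a common, nearly Gaussian preference distribution whose ratings almost surely do not converge (Proposition 3).

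The second part describes the limit. For a common log-concave distribution function, the ratings rank the items correctly and understate every quality gap (Proposition 4). As the catalog grows, all gaps are multiplied by

$$
\kappa(\xi)=\Big[\,2+(1+\xi)\Big(\frac{\pi}{\sin\pi\xi}-\frac1\xi\Big)\Big]^{-1},\qquad \kappa(0)=\frac12, \tag{1}
$$

where $\xi$ is the extreme value index of the preferences (Proposition 5). The factor does not depend on their scale. For Gaussian preferences it lies between $0.5$ and $0.76$ in every catalog, and the limit $1/2$ persists when items have different variances (Proposition 6).

### 1.2 Related work

This work meets three lines of research. The first is *self-selection in reviews*, often studied for a single product [1, 3]. The closest paper is by Chen, Li and Talluri [6], who characterize the bias of average ratings across an assortment in a logit-type choice model. The Gumbel case of our results, where the factor $1/2$ is exact, should be credited to them. Bondi [4] studies two products rated by successive generations. He obtains convergence under a condition limiting how strongly conditional means respond to the rating gap, and finds that polarizing products are overrated. Our two-item result concerns cumulative averages and needs no such condition. We also show that the premium for Gaussian variance vanishes in large catalogs.

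The second is *misspecified learning*, where cycles are known to occur. Esponda, Pouzo and Yamamoto [9] give examples in which action frequencies do not converge. Jehiel and Satpathy [11] exhibit cycling among three categories whose payoffs depend on the menu, and [7] proves almost sure non-convergence in a three-product market with a Markov state. Our example has no menus or states. All items are always available, and preferences are independent and identically distributed.

Finally, we use ideas from *selection models and stochastic approximation*. Log-concavity is a classical way to control selected means [2, 10]. The maximum-norm argument in Proposition 2 follows the approach of Tsitsiklis [15]. Proposition 3 embeds a planar oscillator of Wilson–Cowan type [16] and applies a theorem of Raimond and Tarrès [12].

### 1.3 Organization

Section 2 sets up the model. Sections 3 and 4 treat convergence and the form of the limit. Section 5 works out examples, and Section 6 concludes. Longer proofs are in the appendix.

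## 2 Modeling the rating dynamics

We use the model of [14]. There are $K\ge2$ items with qualities $Q_i\in\mathbb R$. The value of item $i$ for agent $t$ is

$$V_{it}=Q_i+\theta_{it}+\epsilon_{it}.$$

The preference $\theta_{it}\sim F_i$ is known only to the agent. The noise terms have a common distribution with mean zero and finite variance. All these variables are independent.

Agent $t$ sees scores $s_{it}$, selects $a_t=\arg\max_i(s_{it}+\theta_{it})$, and reports $V_t=V_{a_tt}$. Let $N_{it}$ be the number of ratings of item $i$ before time $t$, and $Y_{it}$ their sum. The platform displays $s_{it}=Y_{it}/N_{it}$, or $0$ if $N_{it}=0$. Regret is

$$\mathrm{Regret}(T)=\sum_{t\le T}\Big[\max_i(Q_i+\theta_{it})-(Q_{a_t}+\theta_{a_tt})\Big].$$

**Standing assumption.** Each $F_i$ has finite variance and a bounded density $f_i$, with $f_i(x)>0$ for all large $x$.

### 2.1 Rest points

Fix a score vector $s$. Let $a$ be the choice of a fresh agent and $M=\max_i(s_i+\theta_i)$. Define

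$$p_i(s)=\mathbb P(a=i),\qquad b_i(s)=\mathbb E[\theta_i\mid a=i],\qquad \mu_i(s)=\mathbb E[M\mid a=i]=s_i+b_i(s),$$

and put $r_i(s)=p_i(s)(Q_i+b_i(s))$ and $g_i(s)=Q_i+b_i(s)-s_i$.

The functions $p_i,b_i,r_i$ depend only on score differences, and $p_i>0$. Both $p_i$ and $r_i$ are Lipschitz. Indeed, moving $s_j$ by $\eta$, for $j\ne i$, affects the event $\{a=i\}$ only if $\theta_j$ lies in an interval of length $|\eta|$ determined by $\theta_i$.

**Definition.** A vector $s$ is a *rest point* if $g(s)=0$, or equivalently

$$2s_i=Q_i+\mu_i(s)\quad\text{for all }i. \tag{2}$$

The free exploration observed in [14] also takes place when scores are biased.

**Lemma 1.** *Almost surely, the scores are bounded, $\liminf_t N_{it}/t>0$ for every $i$, and*

$$N_{it}=\sum_{n<t}p_i(s_n)+o(t^{2/3}),\qquad Y_{it}=\sum_{n<t}r_i(s_n)+o(t^{2/3}). \tag{3}$$

*In particular, if the scores converge, their limit is a rest point.*

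## 3 Convergence

### 3.1 Two items

**Proposition 1.** *If $K=2$, the scores converge almost surely to a rest point.*

The state consists of one market share and two averages, so it is three-dimensional and has room for cycles. What excludes them is an economic identity. When the score gap is $d$, an agent who is just induced to switch to item 1 gains exactly $Q_1-Q_2-d$. This fixes the sign of the effect of old ratings near one extreme of any would-be oscillation. We show that the gap cannot both climb to that extreme and come back.

### 3.2 Log-concave preferences

We call $F_i$ *log-concave* if $\log F_i$ is concave where $F_i>0$. This holds for every log-concave density, and also for the Pareto and lognormal distributions [2].

**Proposition 2.** *If every $F_i$ is log-concave, there is a unique rest point $s^*$, and $s_t\to s^*$ almost surely.*

Here the restaurant story is accurate: the item furthest above its resting score is always pulled down.

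### 3.3 Three items

**Proposition 3.** *Suppose the noise has a finite fourth moment. For every $\eta>0$ there are qualities $Q_1>Q_2>Q_3$ and a mixture $F$ of five Gaussians, within total variation distance $\eta$ of $N(0,1)$, with the following property. If $F_1=F_2=F_3=F$, then almost surely the scores do not converge.*

Narrow bumps in $F$ create two small groups of nearly indifferent agents. Each group rates below the average of the higher-scored item in its pair and above the average of the other. When such a group moves to the higher-scored item, both averages fall relative to the third item. Two effects of this kind make the score gaps rotate.

## 4 Compression

### 4.1 Formal results

Schmit and Riquelme note that specially chosen distributions can make biases cancel. For a common log-concave distribution this never happens.

**Proposition 4.** *Let all $F_i$ equal a log-concave $F$. Equal qualities receive equal limiting scores, and*

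$$0<s_i^*-s_j^*<Q_i-Q_j\qquad\text{whenever }Q_i>Q_j.$$

*Unless all qualities are equal, $\mathrm{Regret}(T)/T$ converges almost surely to a positive constant.*

To find the amount of compression, let $A(x)=-F(x)\log F(x)/f(x)$. We say that $F$ has *tail index* $\xi$ if $f$ is $C^1$ for large $x$ and, as $x\to\infty$,

$$A'(x)\to\xi,\qquad A(x+u)/A(x)\to1\ \text{ uniformly for }|u|\le1.$$

The first requirement is the von Mises condition of extreme value theory.

**Proposition 5.** *Let all $F_i$ equal a log-concave $F$ with tail index $\xi\in[0,1/2)$. With $\kappa$ as in (1),*

$$\lim_{K\to\infty}\ \sup_{Q\in[0,1]^K}\ \max_{i,j}\ \big|s_i^*-s_j^*-\kappa(\xi)(Q_i-Q_j)\big|=0.$$

For Gaussian preferences we can say more.

**Proposition 6.** *Let $F_i=N(0,\sigma_i^2)$.*

*(a) If all $\sigma_i$ are equal, then for every $K$, every $Q$ and every pair with $Q_i\neq Q_j$,*

$$\frac12<\frac{s_i^*-s_j^*}{Q_i-Q_j}\le\frac{\pi}{\pi+1}<0.76.$$

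*(b) If $Q\in[0,1]^K$ and all $\sigma_i$ lie in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$, then*

$$s_i^*-s_j^*=\tfrac12(Q_i-Q_j)+O\big(1/\sqrt{\log K}\big),$$

*with a constant depending only on $\sigma_-$ and $\sigma_+$.*

### 4.2 Remarks

Equation (2) explains the factor one half. In a large catalog, an item is selected when its score plus the agent's preference clears a bar set by its competitors. Each extra point of score therefore lowers the preference of its raters by one point. Two points of quality are needed to sustain one point of score.

The distortion does not fade as preferences become weak, since part (a) holds for every positive variance. Part (b) says that in a large catalog a more polarizing item receives asymptotically the same rating as a less polarizing item of equal quality.

## 5 Examples

**Common distributions.** Proposition 5 gives the following factors, at any fixed scale.

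| Preferences | $\xi$ | Fraction of a quality gap displayed |
|---|---|---|
| Normal, exponential, logistic, lognormal | $0$ | $0.5$ |
| Pareto, shape 4 | $1/4$ | $0.392$ |
| Pareto, shape 3 | $1/3$ | $0.353$ |
| Pareto, shape decreasing to 2 | $\uparrow 1/2$ | $\downarrow 0.269$ |

**Logit choice.** For Gumbel preferences, $M$ is independent of $a$. Hence (2) gives $s^*=Q/2+\text{const}$ for every $K$, and market shares are proportional to the square roots of the efficient shares.

Doubling the displayed averages does not undo this. If the platform displays $c$ times the average, the rest point equation becomes $(1+1/c)s_i=Q_i+\mu_i$. The factor is then $c/(1+c)$, which is $2/3$ for $c=2$.

**Welfare.** Suppose $Q\ge0$ and preferences have mean zero. Then every rest point achieves at least half of the optimal expected value. To see this, let $a^*$ be the agent's best item. Selection of an item is increasing in its preference, so $b_i\ge0$. Therefore

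$$Q_a+b_a+\theta_a\ \ge\ Q_{a^*}+b_{a^*}+\theta_{a^*}\ \ge\ Q_{a^*}+\theta_{a^*}.$$

Now take expectations and use $\mathbb E b_a=\mathbb E\theta_a\le\mathbb E(Q_a+\theta_a)$.

The constant is sharp. Take centered standard Gumbel preferences, $Q_1=(2-\eta)\log K$ with $0<\eta<1$, and all other qualities zero. The optimum is at least $(2-\eta)\log K$. Item 1 has limiting share of order $K^{-\eta/2}$, and the expected value is $(1+o(1))\log K$. The top-rated item is best for almost everyone, and almost no one selects it.

## 6 Discussion

Average ratings settle for two items and for log-concave preferences, but can fail to settle with three items. For the usual preference distributions, a large catalog displays a fixed fraction of each quality difference.

### 6.1 Future work

Our assumption excludes atoms and bounded support, and so excludes the Bernoulli model of [14]. The construction in Proposition 3 works at a small scale, and we do not determine how large oscillations can be. Our large-catalog results let time grow before $K$. Rarely selected items may take very long to approach their limits, so convergence rates would be useful.

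### 6.2 The bigger picture

Rating systems are often judged by whether they rank items correctly. A user who weighs a rating against her own taste also needs the sizes of the gaps. Averages can get the ranking exactly right and still lose nearly half of the attainable value.

## A Appendix

### A.1 Proof of Lemma 1

The errors in (3) are martingales whose increments have bounded variance. So (3) follows from the martingale strong law.

*Scores are bounded below.* Fix $i$ and let $Z_t$ be the negative part of $V_{it}$. It decreases in $\theta_{it}$, while $1\{a_t=i\}$ increases in $\theta_{it}$. Chebyshev's association inequality gives

$$\mathbb E[Z_t^k\mid\text{past},a_t=i]\le\mathbb EZ_1^k,\qquad k=1,2.$$

Call the left side $\zeta_t$ when $k=1$. The martingale $\sum_t1\{a_t=i\}(Z_t-\zeta_t)/(N_{it}+1)$ has variance at most $\mathbb EZ_1^2\sum_n n^{-2}$, so it converges. By Kronecker's lemma, the averages of $Z_t$ over the selections of $i$ are bounded. Hence all scores stay above some random finite $-L_0$.

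*Scores are rarely high.* Let $C=\sum_i\mathbb E|V_{i1}|$, so that $\sum_{t\le T}|V_t|\le2CT$ eventually. Let $p_0=\min_ip_i(0)$ and $L=8C/p_0$.

Whenever $s_{it}>L$ we have $N_{it}<Y_{it}/L$. Apply this at the last time up to $T$ at which $i$ is selected with such a score, and sum over $i$. It follows that at most $K+2CT/L$ of the first $T$ agents select an item with score above $L$.

An item with the top score is selected with probability at least $p_0$. By the martingale strong law, $\max_is_{it}>L$ therefore holds at no more than $T/4+o(T)$ times.

At all other times $s_t\in[-L_0,L]^K$, where each $p_i$ is bounded away from zero. Now (3) gives $\liminf N_{it}/t>0$. Finally, $|s_{it}|\le2Ct/N_{it}$ eventually, so the scores are bounded. ∎

### A.2 Proof of Proposition 1

Fix a sample path satisfying Lemma 1. Regard $p=p_1$, $r_1$, $r_2$ and $W=r_1+r_2$ as functions of the gap $d=s_1-s_2$, and let $\Delta=Q_1-Q_2$.

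The function $p$ is the distribution function of $\theta_2-\theta_1$. It is Lipschitz and strictly increasing. An agent with $\theta_2-\theta_1=w$ gains $\Delta-w$ by switching to item 1, so

$$W(c)-W(v)=\int_v^c(\Delta-w)\,dp(w). \tag{4}$$

**Continuous time.** Let $\gamma=(p,r_1,r_2)$, write $d_n=s_{1n}-s_{2n}$, and define

$$z(\tau)=(x,y_1,y_2)(\tau)=e^{-\tau}\int_1^{e^\tau}\gamma(d_{\lfloor t\rfloor})\,dt,\qquad d(\tau)=\frac{y_1}{x}-\frac{y_2}{1-x}.$$

Write "err" for any term that is $O(e^{-\tau/3})$. By Lemma 1, $x$ eventually stays in a compact subset of $(0,1)$, and $d(\tau)=d_{\lfloor e^\tau\rfloor}+\text{err}$. Thus, for large $\tau$, the functions $z$ and $d$ are bounded and Lipschitz, and almost everywhere

$$\dot z=\gamma(d)-z+\text{err}. \tag{5}$$

Put

$$U=p(d)-x,\qquad S=W(d)-y_1-y_2-d\,U,\qquad h(v)=r_1(v)-p(v)W(v)-v\,p(v)(1-p(v)).$$

Up to err, the derivatives of $y_1/x$ and $y_2/(1-x)$ are

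$$\frac1x\Big(r_1-p\,\frac{y_1}{x}\Big)\qquad\text{and}\qquad\frac1{1-x}\Big(r_2-(1-p)\frac{y_2}{1-x}\Big).$$

Substituting $y_1/x=y_1+y_2+(1-x)d$ and $y_2/(1-x)=y_1+y_2-xd$ gives

$$x(1-x)\,\dot d=h(d)+US+\text{err}. \tag{6}$$

Next integrate (5) from any fixed large $\tau_0$ and use (4). With $c=d(\tau)$,

$$U(\tau)=\int_{\tau_0}^\tau e^{t-\tau}u_c(d(t))\,dt+\text{err},\qquad S(\tau)=\int_{\tau_0}^\tau e^{t-\tau}k_c(d(t))\,dt+\text{err}, \tag{7}$$

where $u_c(v)=p(c)-p(v)$ and $k_c(v)=\int_v^c(\Delta-c-w)\,dp(w)$.

Suppose that $d^-=\liminf d$ is smaller than $d^+=\limsup d$. Swapping the items negates $d$ and $\Delta$, so we may assume $d^-+d^+\ge\Delta$. Then

$$u_{d^+}(v)>0>k_{d^+}(v)\qquad\text{for }v\in[d^-,d^+). \tag{8}$$

**Step 1. If $\tau_n\to\infty$ and $d(\tau_n)\to d^+$, then $U(\tau_n)\to0$ and $S(\tau_n)\to0$.**

By Arzelà–Ascoli, any subsequence of $z(\tau_n+\cdot)$ has a further subsequence converging locally uniformly on $\mathbb R$. The limit satisfies (5)–(7) without errors and with $\tau_0=-\infty$. It also satisfies $d^-\le d\le d^+=d(0)$. By (7) and (8), either $U(0)=S(0)=0$ or $U(0)>0>S(0)$.

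The limiting $d$ is maximal at $0$, and $\dot d$ is Lipschitz by (6). Hence $h(d^+)=-U(0)S(0)$ and $d(\tau)=d^++O(\tau^2)$. By (5),

$$U(\tau)=e^{-\tau}U(0)+O(\tau^2),\qquad S(\tau)=e^{-\tau}S(0)+O(\tau^2).$$

Therefore $x(1-x)\dot d=(e^{-2\tau}-1)U(0)S(0)+O(\tau^2)$. If $U(0)S(0)<0$, this is positive for small $\tau>0$, and $d$ exceeds $d^+$. So $U(0)=S(0)=0$.

**Step 2. We have $h(c)\ge0$ for all $c<d^+$ sufficiently close to $d^+$.**

Let $\bar d=(d^-+d^+)/2$. By (8) and continuity, there is $\alpha>0$ such that, whenever $\delta=d^+-c>0$ is small,

$$u_c\ge\alpha\quad\text{and}\quad k_c\le-\alpha\qquad\text{on }[d^--\delta,\bar d].$$

Also $u_c\ge0\ge k_c$ on $[\bar d,c]$, because $2\bar d\ge\Delta$.

Choose $\tau_0$ after which $d\in[d^--\delta,d^++\delta]$. Take a late time $\sigma>\tau_0$ with $d(\sigma)\le(d^-+\bar d)/2$, and let $\tau$ be the first later time with $d(\tau)=c$. Since $d$ is Lipschitz, it stays at most $\bar d$ on $[\sigma,\sigma+\ell]$, where $\ell>0$ does not depend on $c$ or $\sigma$.

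In the first integral of (7), the interval $[\sigma,\tau]$ contributes at least $\alpha\ell e^{\sigma-\tau}$. Before $\sigma$, the integrand is negative only when $d\in[c,c+2\delta]$. That part therefore contributes at least $-C\delta e^{\sigma-\tau}$, with $C$ independent of $c$. The same bounds apply to the negative of the second integral.

If $C\delta\le\alpha\ell$, we conclude that $U(\tau)S(\tau)\le o(1)$ as $\sigma\to\infty$. Since $d$ reaches $c$ from below at time $\tau$, (6) gives $h(c)+U(\tau)S(\tau)\ge-o(1)$. Hence $h(c)\ge0$.

**Step 3. The gap cannot come back down.**

Let $L$ be a Lipschitz constant for $p$, let $C_0$ bound $1/(x(1-x))$, and put $\eta=1/(4C_0L)$. By Steps 1 and 2, we can fix $c\in(d^-,d^+)$ such that $h\ge0$ on $[c,d^+)$ and $|S|\le\eta$ at all late times with $d\ge c$.

For each $c'\in(c,d^+)$ there are arbitrarily late intervals $[\sigma,\tau]$ on which $d$ moves from $c'$ to $c$ while staying in $[c,c']$. Let $D=\int_\sigma^\tau\max(-\dot d,0)$. Then $D\ge c'-c$ and $\int_\sigma^\tau|\dot d|\le2D$. From (6) and $\dot U=-U+\frac{d}{d\tau}p(d)+\text{err}$,

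$$D\le C_0\eta\int_\sigma^\tau|U|+o(1),\qquad\int_\sigma^\tau|U|\le|U(\sigma)|+2LD+o(1).$$

Thus $c'-c\le D\le2C_0\eta|U(\sigma)|+o(1)$. Let $c'\uparrow d^+$ and $\sigma\to\infty$. Step 1 gives $d^+\le c$, a contradiction.

So $d$ converges. By (3) the scores converge too, and their limit is a rest point. ∎

### A.3 Proofs of Propositions 2 and 4

Given $a=i$, the density of $\theta_i$ is proportional to $f_i(x)\prod_{j\ne i}F_j(x+s_i-s_j)$. The product increases in $x$, so $b_i\ge\mathbb E\theta_i$.

For log-concave $F_j$ and $u\ge u'$, the ratio $F_j(x+u')/F_j(x+u)$ is nondecreasing in $x$. Comparing likelihood ratios gives

$$s_i-s_j\ge s_i'-s_j'\ \text{ for all }j\quad\Longrightarrow\quad b_i(s)\le b_i(s'). \tag{9}$$

**Existence and uniqueness.** Consider the cube whose coordinates lie between $\min_i(Q_i+\mathbb E\theta_i)$ and $1+\max_i(Q_i+b_i(0))$. On its lower $i$-th face, $g_i\ge0$. On its upper $i$-th face, $g_i\le0$ by (9). The Poincaré–Miranda theorem gives a rest point $s^*$. By (9) again,

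$$g_i(s)\le-(s_i-s_i^*)\qquad\text{if $i$ maximizes }s_i-s_i^*. \tag{10}$$

The reverse inequality holds if $i$ minimizes $s_i-s_i^*$. Hence $s^*$ is the only rest point.

**Convergence.** The update is $s_{i,t+1}-s_{it}=1\{a_t=i\}(V_t-s_{it})/(N_{it}+1)$. Its conditional mean is $\gamma_{it}g_i(s_t)$, where $\gamma_{it}=p_i(s_t)/(N_{it}+1)$.

By Lemma 1, almost surely $\gamma_{it}\asymp1/t$ and the conditional variances are $O(t^{-2})$. The martingale part therefore converges. Adding its tail to $s_t$ gives a sequence $u_t$ with

$$u_t-s_t\to0,\qquad u_{i,t+1}=u_{it}+\gamma_{it}g_i(s_t).$$

Let $e_t=\max_i(u_{it}-s_i^*)$ and fix $\delta>0$. By (10) and uniform continuity of $g$ on bounded sets, there is $\eta>0$ with the following property for large $t$. If $e_t\ge\delta$ and $u_{it}-s_i^*\ge e_t-\eta$, then $g_i(s_t)\le-\delta/2$.

Every coordinate moves by $O(1/t)$. So for some $c>0$ and all large $t$, we have $e_{t+1}\le e_t-c/t$ whenever $e_t\ge\delta$. Hence $\limsup e_t\le\delta$. The same argument applies to the minimum, which proves Proposition 2.

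**A common distribution.** If $s_i=s_j$, then $b_i=b_j$. If $s_i>s_j$, apply (9) with $s'$ obtained by swapping these two scores. This gives $b_i(s)\le b_j(s)$. The inequality is strict, because the likelihood ratio is below $1$ for large $x$ and tends to $1$.

Since $Q_i-Q_j=(s_i^*-s_j^*)+(b_j(s^*)-b_i(s^*))$, the claims about gaps follow.

By the martingale strong law, $\mathrm{Regret}(T)/T$ tends to the expected regret of one agent facing $s^*$. Let $Q_i>Q_j$. With positive probability, items $i$ and $j$ beat all others and $s_i^*-s_j^*<\theta_j-\theta_i<Q_i-Q_j$. The agent then selects $j$ although $i$ is better, so the limit is positive. ∎

### A.4 Proof of Proposition 3

We construct an instance whose only rest point is unstable. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\rho=\varphi/\Phi$. We use Sampford's result [13] that $-\rho'$ is decreasing with values in $(0,1)$.

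In particular, $(\log\rho)''=-1-\rho'<0$. For $F=\Phi$, the density of $M$ given $a=i$ is proportional to $\rho(m-s_i)\prod_k\Phi(m-s_k)$. Comparing likelihood ratios shows that, for any $K$,

$$s_i>s_j\quad\Longrightarrow\quad\mu_i(s)>\mu_j(s)\qquad(F=\Phi). \tag{11}$$

Now let $K=3$. Put $w=(s_1-s_2,s_2-s_3)$ and $G(w)=(g_1-g_2,g_2-g_3)$. Rest points correspond one-to-one to zeros of $G$. For a Gaussian mixture $F$ and $\{i,j,k\}=\{1,2,3\}$, differentiation gives

$$\frac{\partial b_i}{\partial s_j}=-\frac1{p_i}\int(m-\mu_i)f(m-s_i)f(m-s_j)F(m-s_k)\,dm,\qquad\frac{\partial b_i}{\partial s_i}=-\sum_{j\ne i}\frac{\partial b_i}{\partial s_j}. \tag{12}$$

For $F=\Phi$, write $B(w)=-DG(w)$, which does not depend on $Q$. By symmetry and (9), $B(0)=\beta I$ with $\beta\ge1$. Fix $s^\circ$ whose gaps $w_1^\circ\ne w_2^\circ$ are positive and so small that $B=B(w^\circ)$ satisfies $\|B-\beta I\|\le1/4$. Let $p_i^\circ,\mu_i^\circ$ be the Gaussian values at $s^\circ$. By (11), $\mu_1^\circ>\mu_2^\circ>\mu_3^\circ$.

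**Step 1. A planar field.** Take $\alpha>\|B\|/\varphi(0)$ and $\omega>4\alpha\|B\|$, so that also $\omega>\alpha$. Define

$$G_0(y)=-By+J\psi(y),\qquad J=\begin{pmatrix}\alpha&\omega\\-\omega&\alpha\end{pmatrix},\qquad\psi(y)=\big(\Phi(y_1)-\tfrac12,\ \Phi(y_2)-\tfrac12\big).$$

The matrix $DG_0(0)=-B+\varphi(0)J$ has positive definite symmetric part. Its eigenvalues therefore have positive real parts.

Suppose $G_0(y)=0$ with $y\neq0$. We have $\psi\cdot y\ge\|\psi\|_\infty\|y\|_\infty\ge|\psi||y|/2$, and so $\alpha|\psi|^2=\psi\cdot By\ge|\psi||y|/4$. Then

$$\omega|\psi|\le|J\psi|=|By|\le4\alpha\|B\|\,|\psi|,$$

a contradiction. Thus $0$ is the only zero. It is nondegenerate, $B$ is invertible and $\psi$ is bounded, so for some $c>0$,

$$|G_0(y)|\ge c|y|\qquad\text{for all }y. \tag{13}$$

**Step 2. The distribution.** Set $(\alpha_1,\alpha_1')=(\alpha-\omega,\omega)$ and $(\alpha_2,\alpha_2')=(-\omega,\alpha+\omega)$. For $e=1,2$, define

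$$C_e=\frac{p^\circ_{e+1}\alpha_e'-p_e^\circ\alpha_e}{\mu_e^\circ-\mu_{e+1}^\circ}>0,\qquad L_e=\mu_e^\circ+\frac{p_e^\circ\alpha_e}{C_e}.$$

These satisfy

$$C_e(L_e-\mu_e^\circ)/p_e^\circ=\alpha_e,\qquad C_e(L_e-\mu_{e+1}^\circ)/p_{e+1}^\circ=\alpha_e'. \tag{14}$$

Define $c_e>0$ by $c_e^2\,\Phi(L_e-s_k^\circ)=C_e$, where $k\notin\{e,e+1\}$. For each $e$, the mixture $F_\delta$ has two Gaussian bumps of variance $\delta^2/2$ and weight $c_e\sqrt\delta$ each, centered at $L_e-s_e^\circ$ and $L_e-s_{e+1}^\circ$. The remaining weight goes to $N(0,1)$. The total variation distance from $N(0,1)$ is $O(\sqrt\delta)$.

Call an equality $x+s_i^\circ=x'+s_j^\circ$, with $i\ne j$ and bump centers $x,x'$, a *collision*. By design, items $e$ and $e+1$ collide at level $L_e$. Since the gaps are positive and unequal, any other collision requires $L_1-L_2$ to lie in a finite set determined by $s^\circ$.

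As a function of $\omega$, the difference $L_1-L_2$ is rational. It is nonconstant, because $L_1$ has a positive pole and $L_2$ does not. We may therefore choose $\omega$ so that there are no other collisions.

Set $Q=s^\circ-b(s^\circ)$, with $b$ computed under $F_\delta$, and let $G_\delta$ be the resulting field. Then $G_\delta(w^\circ)=0$. For small $\delta$ the qualities are strictly ordered, by Proposition 4 applied to the Gaussian limit.

**Step 3. The rest point is unique and unstable.** As $\delta\to0$, the functions $F_\delta,p_i,\mu_i$ converge locally uniformly to their Gaussian versions. Fix $s_3=s_3^\circ$, let $w$ range over a small closed ball around $w^\circ$, and put $y=(w-w^\circ)/\delta$. Expand the two densities in (12).

- The product of the two main components converges to the Gaussian term.
- A main component times a bump contributes $O(\sqrt\delta)$.
- Two bumps that do not collide contribute $o(1)$.
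- The product of the colliding bumps of pair $e$ equals $c_e^2\varphi(y_e)$ times a normal density of variance $\delta^2/4$. Its mean is continuous in $w$ and equals $L_e$ at $w^\circ$.

Hence, uniformly on the ball,

$$DG_\delta(w)=-B(w)+J(w)\,\mathrm{diag}\big(\varphi(y_1),\varphi(y_2)\big)+o(1), \tag{15}$$

where $J(w)$ is continuous and does not depend on $\delta$. By (14), the columns of $J(w^\circ)$ are $(\alpha_1+\alpha_1',-\alpha_1')$ and $(-\alpha_2,\alpha_2+\alpha_2')$. So $J(w^\circ)=J$ and $DG_\delta(w^\circ)\to DG_0(0)$. For small $\delta$, both eigenvalues of $DG_\delta(w^\circ)$ have positive real parts.

Suppose $G_\delta$ has another zero $w_\delta$ along a sequence $\delta\to0$. Rest points are uniformly bounded. Indeed, $b_i\ge\mathbb E\theta$, and an item with the top score has $p_i\ge1/3$ and hence $b_i\le3\mathbb E|\theta|$.

The limiting Gaussian field has the unique zero $w^\circ$ by Proposition 2, so $w_\delta\to w^\circ$. Integrate (15) along the segment from $w^\circ$ to $w_\delta$ and divide by $\delta$. This gives $G_0(y_\delta)=o(|y_\delta|)$ for $y_\delta=(w_\delta-w^\circ)/\delta\neq0$, contradicting (13). So $s^\circ$ is the only rest point for small $\delta$.

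**Step 4. Non-convergence.** We use the following special case of [12, Theorem 2.2.4 and footnote 3].

> Let $X_{n+1}=X_n+(\mathcal F(X_n)+\zeta_{n+1})/(n+1)$, where the $\zeta_n$ are martingale differences with uniformly bounded conditional fourth moments. Let $\mathcal F$ be $C^2$ near a zero $X^*$, and let $D\mathcal F(X^*)$ have an eigenvalue with positive real part. Suppose the conditional covariance of $\zeta_{n+1}$ is uniformly positive definite when $X_n$ is near $X^*$. Then $\mathbb P(X_n\to X^*)=0$.

Let $X_n$ be the average over the first $n$ agents of

$$\big(1\{a_t=1\},\ 1\{a_t=2\},\ V_t1\{a_t=1\},\ V_t1\{a_t=2\},\ V_t1\{a_t=3\}\big).$$

The scores are a function $s(X_n)$. The recursion holds with $\mathcal F(X)=\Gamma(s(X))-X$, where $\Gamma=(p_1,p_2,r_1,r_2,r_3)$. This field is smooth near $X^*=\Gamma(s^\circ)$.

Fourth moments are bounded because $|V_t|\le\sum_i|V_{it}|$. The covariance is continuous in $s$. It is positive definite because each item has positive probability and its rating is nondegenerate given selection.

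In terms of shares $x_i$ and scores, the field reads $\dot x_i=p_i(s)-x_i$ and $\dot s_i=p_i(s)g_i(s)/x_i$. Its Jacobian at $X^*$ is block triangular with blocks $-I$ and $Dg(s^\circ)$. The spectrum of the latter includes that of $DG_\delta(w^\circ)$. Thus $\mathbb P(X_n\to X^*)=0$.

By Lemma 1 and Step 3, convergence of the scores would force $X_n\to X^*$. ∎

### A.5 Proof of Proposition 5

By Proposition 4, the scores $s_k^*$ lie in an interval of length one. We only use (2) through differences, so we translate them to values $s_k\in[0,1]$. Define

$$\rho=f/F,\qquad\lambda=-\rho'/\rho=(1+A')/A,$$

$$\Lambda(m)=-\sum_k\log F(m-s_k),\qquad R(m)=-\Lambda'(m)=\sum_k\rho(m-s_k).$$

Then $\mathbb P(M\le m)=e^{-\Lambda(m)}$, and $M$ has density $\rho(m-s_i)e^{-\Lambda(m)}/p_i$ given $a=i$.

**A change of variable.** The ratio $\Lambda/R$ is a weighted average of the $A(m-s_k)$, and $-R'/R$ is a weighted average of the $\lambda(m-s_k)$. Use $E=\Lambda(m)$ as the variable, and put $w_v=\rho(m-v)/R(m)$ for $v\in[0,1]$. The tail assumption gives

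$$\frac{d\log R}{d\log E}=1+\xi+o(1),\qquad\frac{d\log w_v}{d\log E}=o(1),\qquad\lambda(m-v)=(1+\xi+o(1))\frac RE. \tag{16}$$

The errors vanish as $m\to\infty$, uniformly in $K$, $s$ and $v$. Fix $x_0$ beyond which they are at most $1/10$ in absolute value. The range $m\ge x_0$ corresponds to $0<E\le E_0=\Lambda(x_0)$, where $E_0\asymp K$.

Let $\nu(v)$ be the mean of the probability measure on $[x_0,\infty)$ proportional to

$$\rho(m-v)e^{-\Lambda(m)}\,dm=w_v\,e^{-E}\,|dE|.$$

Differentiating gives $\nu'(v)=\mathrm{Cov}(m,\lambda(m-v))$ under this measure. The bounds below justify the differentiation.

**The limit of $\nu'$.** Let $m_*,R_*,w_*$ be the values of $m,R,w_v$ at $E=1$. For $E$ in a compact subset of $(0,\infty)$, the corresponding $m$ tends to infinity with $K$. Integrating (16) and $dm/dE=-1/R$ gives

$$\frac{w_v}{w_*}\to1,\qquad R_*(m-m_*)\to\frac{E^{-\xi}-1}{\xi},\qquad\frac{\lambda(m-v)}{R_*}\to(1+\xi)E^\xi.$$

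When $\xi=0$, the middle limit is $-\log E$.

For $E\le1$, (16) bounds these three quantities by constant multiples of $E^{-1/10}$, $E^{-\xi-1/10}$ and $E^{-1/10}$. The product is integrable since $\xi<1/2$. For $1\le E\le E_0$, they are bounded by fixed powers of $E$.

Dominated convergence now applies along any sequence of choices of $s$ and $v$. With $E$ standard exponential, we get, uniformly,

$$\nu'(v)\to\mathrm{Cov}\Big(\frac{E^{-\xi}-1}{\xi},(1+\xi)E^\xi\Big)=\frac{1+\xi}{\xi}\big(1-\Gamma(1-\xi)\Gamma(1+\xi)\big)=2-\frac1{\kappa(\xi)}.$$

The last step uses $\Gamma(1-\xi)\Gamma(1+\xi)=\pi\xi/\sin\pi\xi$. For $\xi=0$ the covariance is $0$.

**Removing the truncation.** At $E_0$ we have $w_v\ge c/K$. By (16), $w_v\ge c'K^{-1.1}$ for $E\in[1,2]$, and so $\mathbb P(a=i,M\ge x_0)\ge c''K^{-1.1}$.

On the other hand, $\mathbb P(M<x_0)=e^{-E_0}$ is exponentially small in $K$, and $\mathbb EM^2=O(K)$. Cauchy–Schwarz gives $\mu_i-\nu(s_i)\to0$ uniformly. Substituting into (2),

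$$2(s_i-s_j)=Q_i-Q_j+\big(2-1/\kappa(\xi)\big)(s_i-s_j)+o(1),$$

which is the claim. ∎

### A.6 Proof of Proposition 6

**(a)** Rescale so that the variance is one. Write $s=s^*$ and let $Q_i>Q_j$, so that $s_i>s_j$. The lower bound follows from (2) and (11).

For the upper bound, let $P(v)$ be the probability that $j$ is selected when its score is changed to $v$. Differentiating the Gaussian density shows that its bias $b_j$ is then $(\log P)'(v)$. Also $P(v)=\mathbb P(Z\le v)$, where

$$Z=\max_{k\ne j}(s_k+\theta_k)-\theta_j$$

is a convex, $\sqrt2$-Lipschitz function of $\theta$.

Let $q=\Phi^{-1}\circ P$. Ehrhard's inequality [8] says that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Applied to the sublevel sets of $Z$, it gives $q''\le0$. The Gaussian isoperimetric inequality [5] says that enlarging a set by distance $r$ raises $\Phi^{-1}$ of its measure by at least $r$. It gives $q'\ge1/\sqrt2$.

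For $v\le s_i$ we have $P(v)\le1/2$, so $q\le0$. With $\rho=\varphi/\Phi$, Sampford's result gives $-\rho'(q)\ge-\rho'(0)=2/\pi$. Therefore

$$(\log P)''=\rho'(q)\,q'^2+\rho(q)\,q''\le-1/\pi\qquad\text{on }[s_j,s_i].$$

By symmetry and (9), $(\log P)'(s_i)\ge b_i(s)$. Hence $b_j(s)-b_i(s)\ge(s_i-s_j)/\pi$, which gives $Q_i-Q_j\ge(1+1/\pi)(s_i-s_j)$.

**(b)** Let $\ell=\sqrt{\log K}$ and $s=s^*$. Constants $c,C$ depend only on $\sigma_\pm$. The cube in A.3 bounds the scores when $K$ is bounded, so we may assume $K$ is large. Define $\Lambda$, $R$ and $m_*$ as in A.5, using $F_k$ for item $k$ and without translating the scores. Thus $\mathbb P(M\le m_*)=1/e$.

We first show that $m_*-s_k\asymp\ell$ for every $k$. All scores are nonnegative, since $b_k\ge0$. Let item $i$ have the top score. Gaussian tail bounds give

$$m_*\ge c\ell,\qquad s_i-C\le m_*\le s_i+C\ell.$$

Given $a=i$, the density of $M$ is proportional to $f_i(m-s_i)\prod_{k\ne i}F_k(m-s_k)$. For $m\ge m_*$ the product lies in $[1/e,1]$. Hence

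$$\mu_i-m_*\le e\,\mathbb E[s_i+\theta_i-m_*\mid s_i+\theta_i>m_*]\le C.$$

By (2), $s_i\le m_*/2+C$. It follows that $m_*\asymp\ell$, and then $m_*-s_k\asymp\ell$ for all $k$.

Now let $i$ be any item. The density of $M$ given $a=i$ is log-concave. Its logarithmic derivative is $R(m)-\lambda_i(m-s_i)$, where $\lambda_i=-(\log(f_i/F_i))'$.

For $|m-m_*|\le1$, Mills' ratio gives $\lambda_i\asymp\ell$ and $R\asymp\ell\Lambda$. Consequently $\Lambda(m_*-u/\ell)\ge e^{cu}$ and $\Lambda(m_*+u/\ell)\le e^{-cu}$ for $0\le u\le\ell$.

For a large enough constant $u$, the logarithmic derivative is therefore at least $c\ell$ at $m_*-u/\ell$ and at most $-c\ell$ at $m_*+u/\ell$. By log-concavity, the density decays at exponential rate at least $c\ell$ outside this interval. Hence $\mu_i=m_*+O(1/\ell)$ for every $i$, and (2) completes the proof. ∎
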